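# What Can Retuning Reach from an Arbitrary Schedule? A Uniform Risk Formula under a Fixed Update Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

After a task change of size $r$, one can preserve the filter produced by $K$ gradient steps or retune the steps. Recent work computes the leading risk difference for three kinds of nominal schedule: distinct interior steps with a simple spectrum, constant interior steps, and two nearly equal steps. We compute it for every schedule in the closed step box, every budget, and every positive spectrum. One formula covers all cases, and it remains valid when steps merge or approach the boundary at arbitrary rates. For a fixed schedule, a parity count on repeated steps determines exactly when all spectral corrections are attainable. Near a constant schedule, the known transition at step spread $|r|^{1/2}$ is followed by transitions at $|r|^{1/3},|r|^{1/4},\dots$. We also find the exact $|r|^{5/2}$ term of the risk, leaving a cubic remainder. With repeated eigenvalues, the attainable set can be nonconvex, and an arbitrarily small task change can call for a distant schedule.

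## 1 Introduction

In a linear model, a learning-rate schedule determines a spectral filter. Anonymous (2027) compares retuning this filter with preserving it after a small task change. Their risk principle says that, *if* the rescaled family of attainable filters converges, the leading risk difference is determined by the distance from the oracle drift to the limit. They establish convergence and identify the limit in three regimes.

These regimes omit step decay, a plateau followed by a cooldown, and any schedule that uses the largest allowed rate. Three obstacles arise. Different schedules can give the same nominal filter. The effects of splitting different plateaus can cancel. Finally, nearly equal steps can form clusters at several scales, so the rescaled family need not converge. This leads to the question:

*What is the value of retuning when nothing is assumed about the shape of the nominal schedule?*

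**Our Contributions.**

1. **A risk formula for all schedules.** Theorem 4.1 approximates the attainable family by an explicit sum of $K$ segments, translated by the possible curvature velocities. For gradient filters, this removes the set-convergence hypothesis of Anonymous (2027, Theorem 4.1). It also removes the conditions on step multiplicity, interiority and eigenvalue multiplicity in their Theorems 4.2 and 4.3.
2. **The exact threshold and the higher transitions.** Theorem 4.2 replaces the threshold $K\ge p$, valid for distinct interior steps, by a necessary and sufficient condition for any schedule. Corollary 4.1 finds $\min(K,d)-1$ transition scales near a constant schedule, where $d$ counts distinct eigenvalues.
3. **The next term.** Theorem 4.3 gives the $|r|^{5/2}$ coefficient at every fixed schedule. A nonzero coefficient was previously computed for one three-step instance. For a simple spectrum, Proposition 4.1 shows that local search attains the same expansions.

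## 2 Related Work

**Retuning under a fixed budget.** The model, the velocity viewpoint and the reduction of risk to a distance come from Anonymous (2027). So does the observation that splitting equal steps creates a one-sided direction. Our proof of Theorem 4.3 develops the calculation in their Proposition E.1. Quadratic projection onto local approximating sets goes back to Chernoff (1954).

**Real-rooted polynomials.** Arnold (1986), Givental (1987) and Kostov (1989) study real vectors with prescribed initial power sums. In that theory, the next power sum ranges between two locally Lipschitz graphs. Lemma A.2 is a version of this fact for an interval and for the logarithmic moments arising here. We prove it directly, with a sign-change argument of the kind used for Chebyshev systems (Karlin & Studden, 1966). Meguerditchian (1992) and Lien & Schabert (2024) characterize extremal real-rooted polynomials by alternating multiplicities. Our index is the counterpart of that rule with endpoint constraints and spectral evaluations. Riener & Schabert (2022) study local extreme points under general linear constraints. We add a quantitative approximation around moving base points, its transfer to a changing operator, and the resulting risk expansions.

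**Parameters and outputs.** Kohn et al. (2022) relate repeated polynomial factors to the geometry of convolutional networks. Levin et al. (2025) show that openness of a parameterization governs whether local minima pass to its image. Lemma 4.1 gives a quantitative form of openness for schedules.

## 3 Preliminaries

**Notations.** Fix $p$, $K$, and $p\times p$ matrices $W,\Sigma_0,S_0\succ0$. The distinct eigenvalues of $S_0$ are $\lambda_1,\dots,\lambda_d$, with spectral projectors $P_i$. Put $\mathcal S=\operatorname{span}\{P_1,\dots,P_d\}$ and $s=\operatorname{sign}(r)$. Real polynomials of degree at most $j$ form the space $\mathcal P_j$. We write $|\cdot|$ for the Euclidean norm and call a vector *sorted* if it is nondecreasing.

**Problem Setup.** A filter $F$ predicts a target $u$ from an observation $z_r$, both square integrable, with risk $\mathcal R_r(F)=\mathbb E\|Fz_r-u\|_W^2$. Let $\Sigma_r=\mathbb E[z_rz_r^\top]$ and $F_r^\star=\mathbb E[uz_r^\top]\Sigma_r^{-1}$. For the inner product $\langle X,Y\rangle_r=\operatorname{tr}(X^\top WY\Sigma_r)$,

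$$\mathcal R_r(F)-\mathcal R_r(F_r^\star)=\|F-F_r^\star\|_r^2. \tag{1}$$

Matrix norms, inner products, distances and projections without a subscript refer to $r=0$.

**Finite-Step Filters.** Steps lie in $J=[\underline a,\overline a]$, where $0<\underline a<\overline a<1/\lambda_{\max}(S_0)$. For $\beta\in J^K$ and a symmetric curvature $S_r$, set

$$f_\beta(\lambda)=1-\prod_{k=1}^K(1-\beta_k\lambda),\qquad \mathcal F_r=\{f_\beta(S_r):\beta\in J^K\}.$$

The order of the steps is irrelevant. A nominal schedule $\alpha\in J^K$ gives $F_0=f_\alpha(S_0)$. We study

$$\Delta R_r=\min_{F\in\mathcal F_r}\mathcal R_r(F)-\mathcal R_r(F_0),\qquad \mathcal Z_r=(\mathcal F_r-F_0)/r .$$

**Standing conditions.** For a fixed matrix $E$ and a fixed constant $C_0$,

$$\|S_r-S_0-rE\|\le C_0r^2,\quad \|\Sigma_r-\Sigma_0\|\le C_0|r|,\quad \|F_r^\star-F_0-rD\|\le C_0r^2,\quad \|D\|\le C_0 .$$

In Theorem 4.1 and Proposition 4.1, both $\alpha$ and the oracle drift $D$ may depend on $r$. The *curvature velocity* of $\beta$ is $G_\beta=\frac{d}{dr}f_\beta(S_0+rE)|_{r=0}$. Both $f_\beta$ and $G_\beta$ are linear in the vector $e(\beta)\in\mathbb R^K$ of elementary symmetric polynomials of $\beta$.

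## 4 Main Results

### 4.1 Risk at an Arbitrary Schedule

Fix any sorted *center* $\alpha^\circ\in J^K$ and put $F^\circ=f_{\alpha^\circ}(S_0)$. Let its distinct values $a_c$ occupy index blocks $B_c$ of sizes $m_c$. Define

$$H_{c,j}=\frac1j(I-F^\circ)S_0^j(I-a_cS_0)^{-j},\qquad \mathcal G=\{G_\beta:\beta\in J^K,\ f_\beta(S_0)=F^\circ\}.$$

The set $\mathcal G$ is compact.

**Definition 1 (Moment slack).** For $1\le j\le m_c$, let

$$L_{c,j}(\alpha)=\Big\{\sum_{k\in B_c}(t_k^j-\alpha_k^j):\ t\in J^{B_c},\ \sum_{k\in B_c}(t_k^i-\alpha_k^i)=0\text{ for }1\le i<j\Big\}.$$

This is the room for changing one power sum of a block while the lower ones stay fixed. By Lemma A.2 it is a compact interval containing zero. Write

$$\mathcal Y(\alpha)=\sum_c\sum_{j=1}^{m_c}L_{c,j}(\alpha)\,H_{c,j}.$$

**Theorem 4.1 (Uniform attainable-output formula).** *For every center $\alpha^\circ$ and every $M>0$, there are $C,\eta>0$ such that the following holds whenever $\delta:=|\alpha-\alpha^\circ|\le\eta$ and $0<|r|\le\eta$. Each point of norm at most $M$ in either of the sets*

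$$\mathcal Z_r\qquad\text{and}\qquad V(\alpha,r):=\mathcal G+r^{-1}\mathcal Y(\alpha)$$

*is within $C(\delta+\sqrt{|r|})$ of the other set. Moreover,*

$$\Big|\Delta R_r-r^2\big\{\operatorname{dist}^2(D,V(\alpha,r))-\|D\|^2\big\}\Big|\le Cr^2\big(\delta+\sqrt{|r|}\big). \tag{2}$$

**Discussion of Theorem 4.1.** No relation between $\delta$ and $r$ is required. The constant does not depend on how the steps of $\alpha$ cluster within a block or how they approach the boundary. Every sequence of schedules has a convergent subsequence, whose limit can serve as the center. Thus (2) determines the leading risk in every joint limit of schedule and task change. When $\mathcal G$ is a single point, the distance is a least-squares problem with $K$ interval constraints.

### 4.2 Which Corrections a Fixed Schedule Permits

Now take $\alpha=\alpha^\circ$ and fix $D$. A value $a_c$ is *interior* if $\underline a<a_c<\overline a$. Let $\mathcal T$ be the sum of the following lines and rays:

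- $\mathbb RH_{c,1}$ for each interior value;
- $\mathbb R_+H_{c,2}$ for each interior value with $m_c\ge2$;
- $\mathbb R_+H_{c,1}$ if $a_c=\underline a$, and $-\mathbb R_+H_{c,1}$ if $a_c=\overline a$.

For $\xi\in\mathbb R^K$, put $H\xi=\sum_{c}\sum_{j\le m_c}\xi_{c,j}H_{c,j}$. Then $\mathcal T=H\Xi$, where the cone $\Xi$ imposes the listed signs and sets all unlisted coordinates to zero.

**Definition 2 (Schedule index).** An *anchor* is a value of $\alpha$ that is repeated or is an endpoint of $J$. The open gap between two consecutive anchors is *even* if it contains an even number of steps, possibly zero. Set

$$\nu(\alpha)=\#\{\text{distinct interior values}\}+\#\{\text{even gaps}\}.$$

**Theorem 4.2 (Geometry of every fixed schedule).** *As $r\to0$ with sign $s$, the sets $\mathcal Z_r$ converge in the Painlevé–Kuratowski sense to $V_s=\mathcal G+s\mathcal T$. There are two cases.*

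1. *If $d\le\nu(\alpha)$, then $\mathcal T=\mathcal S$, and $\mathcal F_0$ contains a neighborhood of $F_0$ in $\mathcal S$. If also $d=p$, the best symmetric filter commuting with $S_r$ lies in $\mathcal F_r$ for all small $r$.*
2. *If $d>\nu(\alpha)$, then $\mathcal T\ne\mathcal S$. Only permutations of $\alpha$ produce $F_0$, so $V_s=G_\alpha+s\mathcal T$.*

**Discussion of Theorem 4.2.** Differentiating a polynomial gives, whenever $f_\beta(S_0)=F_0$,

$$G_\beta-G_\alpha=\sum_i\{f_\beta'(\lambda_i)-f_\alpha'(\lambda_i)\}P_iEP_i .$$

For a simple spectrum this lies in $\mathcal S$, so $V_s=G_\alpha+s\mathcal T$ in both cases. Distinct interior steps have $\nu=K$, and constant interior steps have $\nu=1$. These cases recover Theorems 4.2 and 4.3 of Anonymous (2027).

Step decay with $n$ interior plateaus, each of length at least two, has $\nu=2n-1$. It attains all spectral corrections up to $d=2n-1$, although its Jacobian has rank at most $n$. The positions of the repeats also matter. For interior $a<b<c$, the schedule $(a,a,b,c,c)$ has index $3$, while $(a,a,b,b,c)$ has index $4$.

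### 4.3 Higher Transitions near Equal Steps

Take the center $a\mathbf 1$ with $a$ interior. Write $H_j=H_{1,j}$ and $G=G_{a\mathbf 1}$. Let $v\in\mathbb R^K$ have distinct entries summing to zero, and define $L_j(v)$ as in Definition 1 with $\mathbb R$ in place of $J$.

**Corollary 4.1 (A sequence of transitions).** *Let $2\le j\le\min(K,d)$ and $\alpha=a\mathbf 1+\varepsilon_rv$, where $\varepsilon_r>0$ and $\varepsilon_r^j/|r|\to\varrho\in(0,\infty)$. On side $s$, the sets $\mathcal Z_r$ converge to*

$$G+\operatorname{span}\{H_1,\dots,H_{j-1}\}+s\varrho L_j(v)H_j .$$

*Let $b\neq0$ be the component of $H_j$ orthogonal to $H_1,\dots,H_{j-1}$. For fixed $D$,*

$$\frac{\Delta R_r}{r^2}\to\operatorname{dist}^2\big(D-G,\operatorname{span}\{H_1,\dots,H_j\}\big)-\|D\|^2+\|b\|^2\operatorname{dist}^2\Big(\frac{\langle b,D-G\rangle}{\|b\|^2},\,s\varrho L_j(v)\Big).$$

Since $L_2(v)=[-|v|^2,\infty)$, the choice $K=2$, $v=(-1,1)$ gives the transition in Proposition 4.2 of Anonymous (2027). For $j\ge3$ the interval is bounded, so the new direction is limited on both sides. The full distinct-step space appears only when $\varepsilon_r\gg|r|^{1/\min(K,d)}$.

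### 4.4 Finite-Perturbation Accuracy

Return to a fixed schedule and drift. Put $\Gamma_s=\operatorname{dist}^2(D,V_s)-\|D\|^2$ and $\kappa_m=(m-2)/\sqrt{m(m-1)}$.

**Theorem 4.3 (Exact second term).** *If $d\le\nu(\alpha)$, then $\Delta R_r=r^2\Gamma_s+O(|r|^3)$. If $d>\nu(\alpha)$, write the projection of $s(D-G_\alpha)$ onto $\mathcal T$ as $H\xi^*$ with $\xi^*\in\Xi$, and let $N=s(D-G_\alpha)-H\xi^*$. Then*

$$\Delta R_r=r^2\Gamma_s-\Lambda_s|r|^{5/2}+O(|r|^3),\qquad \Lambda_s=2\sum_{c:\,m_c\ge3}\kappa_{m_c}(\xi^*_{c,2})^{3/2}\,|\langle N,H_{c,3}\rangle|. \tag{3}$$

*The value $\Lambda_s$ does not depend on the choice of $\xi^*$.*

The coefficient vanishes unless some interior value occurs at least three times. If one does and $d\ge\nu+3$, it is positive for some drift. Appendix D gives a necessary and sufficient condition. In the instance of Anonymous (2027, Proposition E.1), $\xi^*_{1,2}=2/5$ and $\langle N,H_{1,3}\rangle=1/204$. Formula (3) then returns their constant $\sqrt{15}/3825$.

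For a simple spectrum, global optimization is not needed.

**Proposition 4.1 (Local search suffices).** *In the setting of Theorem 4.1, let $d=p$. Suppose $\beta$ locally minimizes $\mathcal R_r(f_\beta(S_r))$ on $J^K$, with risk at most that of reusing $\alpha$. Then its risk is within $O(r^2(\delta+|r|))$ of the global minimum.*

Consequently (2) and Theorem 4.3 also hold with any such $\beta$ in place of the optimum.

### 4.5 Proof Strategy

The first step shows that nearby filters have nearby polynomial coefficients, for a suitable choice of schedule.

**Lemma 4.1 (Lipschitz lifting).** *There is $C$ such that, for every $\gamma\in J^K$ and $F\in\mathcal F_0$, some $\beta\in J^K$ satisfies*

$$f_\beta(S_0)=F,\qquad |e(\beta)-e(\gamma)|\le C\|F-f_\gamma(S_0)\|.$$

*If $d=p$, the same holds with $S_r,\mathcal F_r$ in place of $S_0,\mathcal F_0$, uniformly for small $r$.*

The lemma handles both distant representations and cancellation between blocks (Appendix A). Near the center, the power sums of the blocks are smooth coordinates for $e$. The range of each power sum depends only weakly on the lower ones, so the feasible set is almost a box. This gives Theorem 4.1 (Appendix B). Normal vectors to $\mathcal T$ correspond to polynomials with prescribed zeros and signs, whose least degree is $\nu$ (Appendix C). Keeping the third power sums gives (3) (Appendix D).

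## 5 Exact Examples

Two examples show what changes at repeated eigenvalues. Take $W=\Sigma_0=I$. Since $F_0$ is invertible, any drift can be realized with a fixed target distribution (Anonymous, 2027, Appendix B.4).

**A distant schedule reverses the decision.** Let $S_0=I_2$, $E=\operatorname{diag}(1,-1)$, $J=[1/5,4/5]$ and $\alpha=(1/4,2/3)$. With $w_k=1-\beta_k$, the schedules producing $F_0$ satisfy $w_1w_2=1/4$ and $G_\beta=(w_1+w_2-1/2)E$. Hence

$$V_\pm=[1/2,\,49/80]\,E+\mathbb RI,\qquad G_\alpha=\tfrac7{12}E.$$

For $D=\frac{13}{48}E$, the velocity $gE$ has risk coefficient $2g(g-13/24)$. Schedules tending to $\alpha$ achieve at best $7/144>0$, whereas $\Gamma_\pm=-1/24$. Retuning helps, but the optimal schedule tends to $(1/2,1/2)$.

**A nonconvex velocity set.** Let $S_0=\operatorname{diag}(\lambda_1,\lambda_1,\lambda_2,\lambda_2)$, $E=\operatorname{diag}(1,-1,1,-1)$ and $\alpha=(a,a,a,b)$ with interior $a<b$. Then $V_\pm$ is not convex (Appendix E). No formula involving a single affine space or convex cone can therefore cover all spectra.

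## 6 Discussion and Conclusion

The leading value of retuning is determined by the moment slack of the nominal steps and by the curvature velocities of schedules sharing the limiting nominal filter. This description covers the whole step box, including all joint limits with the task change. As in Anonymous (2027), we keep $p$ and $K$ fixed and assume that the nominal filter is optimal for the nominal task. Growing dimension and nominal bias are not treated here.

## A Moment Ranges and Lifting

In the next two lemmas, $J=[\underline a,\overline a]$ is any nondegenerate compact interval.

**Lemma A.1 (Separating polynomial).** *Let $\alpha\ne\beta$ be sorted vectors in $J^m$. Suppose the nonzero differences $\beta_k-\alpha_k$ form $\ell$ maximal runs of constant sign, the last with sign $\sigma$. There is a monic $q$ of degree $\ell-1$, with all roots in $J$, such that $\sigma(\beta_k-\alpha_k)q\ge0$ between $\alpha_k$ and $\beta_k$ for every $k$.*

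*Proof.* Let $k<k'$ have differences of opposite signs. The interval between $\alpha_k$ and $\beta_k$ lies weakly to the left of the interval for $k'$. For signs $(+,-)$ this follows from $\beta_k\le\beta_{k'}$, and for $(-,+)$ from $\alpha_k\le\alpha_{k'}$. Place one root between the intervals of each pair of consecutive runs. □

Let $\mu_1,\dots,\mu_m$ satisfy $1-\mu_it>0$ on $J$. Define

$$\pi_j(t)=\prod_{i\le j}(1-\mu_it),\qquad \phi_j'(t)=\frac{jt^{j-1}}{\pi_j(t)},\qquad \Phi_j(\beta)=\sum_{k=1}^m\phi_j(\beta_k),$$

and write $\Phi_{\le j}=(\Phi_1,\dots,\Phi_j)$. When all $\mu_i=0$, take $\phi_j(t)=t^j$. The functions $\phi_1',\dots,\phi_j'$ form a basis of $\mathcal P_{j-1}/\pi_j$, because $\phi_i'\pi_j\in\mathcal P_{j-1}$ vanishes to order exactly $i-1$ at zero.

**Lemma A.2 (Range of the next moment).** *For $0\le j<m$ and $y\in\Phi_{\le j}(J^m)$, the set*

$$\{\Phi_{j+1}(\beta):\beta\in J^m,\ \Phi_{\le j}(\beta)=y\}$$

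*is a compact interval. Its endpoints are Lipschitz in $y$, with a constant locally uniform in $\mu$. If $\mu=0$ and $J\subset[-\rho,\rho]$ with $\rho\le1$, the constant is at most $C_m\rho$.*

*Proof.* Fix $\tau\in\{\pm1\}$. Let a sorted $\alpha$ locally maximize $\tau\Phi_{j+1}$ on its level set of $\Phi_{\le j}$ in $J^m$. Let $\beta\ne\alpha$ be any sorted vector in $J^m$.

**Step 1: exclude an alternating pattern.** We claim that no indices $k_0<\dots<k_j$ satisfy

$$\operatorname{sign}(\beta_{k_i}-\alpha_{k_i})=\sigma_i:=\tau(-1)^{j-i}\quad\text{for all }i.$$

Suppose they do, and put $z_i=\alpha_{k_i}$. If $z_i=z_{i+1}$, sortedness of $\beta$ forces $(\sigma_i,\sigma_{i+1})=(-,+)$. Such a value is interior, and no three $z_i$ coincide. Consider the monic polynomials

$$Q_\epsilon(t)=\prod_{i=0}^j(t-z_i)-\tau\epsilon\,\pi_j(t),\qquad\epsilon\ge0 .$$

A simple root $z_i$ moves with initial velocity $\tau\pi_j(z_i)/Q_0'(z_i)$. This has sign $\sigma_i$, so the root moves toward $\beta_{k_i}$ and stays in $J$. At a double root $z_i=z_{i+1}$, the sign of $Q_0''$ is $(-1)^{j-i-1}=\tau$, so it splits into two real roots. For small $\epsilon>0$, all roots $z_i(\epsilon)$ are therefore simple and in $J$. They are continuous at $\epsilon=0$, and

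$$\frac{d}{d\epsilon}\sum_i\phi_l(z_i(\epsilon))=\tau\sum_i\frac{(\phi_l'\pi_j)(z_i(\epsilon))}{Q_\epsilon'(z_i(\epsilon))}.$$

The last sum is the divided difference of $\phi_l'\pi_j$ at $j+1$ nodes. It vanishes for $l\le j$. For $l=j+1$ it equals $(j+1)/\prod_i(1-\mu_{j+1}z_i(\epsilon))>0$. Replacing each $\alpha_{k_i}$ by $z_i(\epsilon)$ thus preserves $\Phi_{\le j}$ and increases $\tau\Phi_{j+1}$, a contradiction.

**Step 2: obtain a global inequality.** Take $\ell,\sigma,q$ from Lemma A.1. By Step 1, $\ell\le j+1$, and $\ell\le j$ if $\sigma=\tau$. Set

$$\tilde q=\begin{cases}q\,(t-\underline a)^{j+1-\ell},&\sigma=-\tau,\\ q\,(t-\overline a)(t-\underline a)^{j-\ell},&\sigma=\tau.\end{cases}$$

Then $\tilde q=\prod_{i=1}^j(t-\zeta_i)$ with $\zeta_i\in J$, and $\tau\sum_k\int_{\alpha_k}^{\beta_k}\tilde q/\pi_{j+1}\le0$.

Expand $\tilde q/\pi_{j+1}=\sum_{i\le j+1}c_i\phi_i'$. The coefficients are continuous in $(\zeta,\mu)$, and

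$$(j+1)c_{j+1}=\prod_{i=1}^j(1-\mu_{j+1}\zeta_i)>0 .$$

To see this, clear denominators and evaluate at $1/\mu_{j+1}$, or compare leading coefficients if $\mu_{j+1}=0$. Integration and compactness of $J^j$ give

$$\tau\{\Phi_{j+1}(\beta)-\Phi_{j+1}(\alpha)\}\le C\,|\Phi_{\le j}(\beta)-\Phi_{\le j}(\alpha)|. \tag{A.1}$$

If $\mu=0$ and $J\subset[-\rho,\rho]$, then $c_{j+1}=1/(j+1)$ and $c_i=O(\rho)$ for $i\le j$. In that case $C\le C_m\rho$.

**Step 3: conclude.** The range in the lemma is compact. Suppose it has a gap $(b,b')$ with both endpoints attained. A sorted vector attaining $b$ is then a local maximizer, and (A.1) gives $b'\le b$. So the range is an interval. Applying (A.1) to extremizers over two values of $y$, in both orders, proves the Lipschitz bound. □

**Proof of Lemma 4.1.** If $K\le d$, the linear map $e(\beta)\mapsto f_\beta(S_0)$ is injective on $\mathbb R^K$, since a polynomial in $\mathcal P_K$ vanishing at $0,\lambda_1,\dots,\lambda_d$ is zero. The claim follows.

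If $K>d$, choose distinct $\mu_1,\dots,\mu_K\in(0,1/\overline a)$ with $\mu_i=\lambda_i$ for $i\le d$. The functions $\mu_i/(1-\mu_it)$, $i\le j$, also form a basis of $\mathcal P_{j-1}/\pi_j$. Hence $\Phi_{\le j}(\beta)$ is an invertible affine function of $(\log(1-f_\beta(\mu_i)))_{i\le j}$. The arguments of these logarithms stay in a compact subset of $(0,\infty)$. Thus $\Phi_{\le d}(\beta)$ and $f_\beta(S_0)$ are Lipschitz functions of each other, and so are $\Phi_{\le K}(\beta)$ and $e(\beta)$.

Let $y_{\le d}$ correspond to $F$. For $j=d,\dots,K-1$, let $y_{j+1}$ be the point nearest to $\Phi_{j+1}(\gamma)$ in the interval that Lemma A.2 assigns to $y_{\le j}$. Each extended vector is attainable, and

$$|y_{j+1}-\Phi_{j+1}(\gamma)|\le C|y_{\le j}-\Phi_{\le j}(\gamma)|.$$

By induction, any $\beta$ with $\Phi_{\le K}(\beta)=y$ has the required properties. All constants are locally uniform in the distinct nodes, which proves the assertion for $S_r$. □

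## B Proof of the Uniform Risk Formula

Write $\mathcal X\approx_\theta\mathcal X'$ if, for each fixed $M$ and all small $\delta,r$, every point of norm at most $M$ in either set is within $O(\theta)$ of the other. Such relations can be chained, with their errors added. They are preserved by adding a fixed compact set to both sides.

We use the bound of Hoffman (1952). For a fixed matrix $A$ there is $C$ such that $\operatorname{dist}(y,\{z:Az\le b\})\le C|(Ay-b)_+|$ for all $y$ and all $b$ making the set nonempty. Taking $y=0$ gives the following, with $C$ depending only on $H$. For every product $\mathcal L$ of closed intervals containing zero,

$$\text{each }Y\in H\mathcal L\text{ equals }Hy\text{ for some }y\in\mathcal L\text{ with }|y|\le C\|Y\|. \tag{B.1}$$

### B.1 Block coordinates

Define $x_{c,j}(\beta)=\sum_{k\in B_c}(\beta_k-a_c)^j$ for $1\le j\le m_c$. By Newton's identities, $e(\beta)$ is a polynomial function of $x=x(\beta)$, and coefficientwise

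$$\prod_k(t-\beta_k)=\prod_c(t-a_c)^{m_c}\Big\{1-\sum_{c,j}\frac{x_{c,j}}{j(t-a_c)^j}\Big\}+O(|x|^2).$$

By uniqueness of partial fractions, $x\mapsto e$ has an invertible derivative at zero. Also, $e$ is a homeomorphism from the compact set of sorted schedules onto its image. Hence, for small $\delta$ and sorted $\beta$ with $e(\beta)$ near $e(\alpha^\circ)$,

$$|x(\beta)-x(\alpha)|\le C|e(\beta)-e(\alpha)|. \tag{B.2}$$

Substituting $t=1/\lambda$ shows that the polynomial map $x\mapsto f_\beta(S_0)$ has derivative $H$ at zero. Since $x(\alpha)=O(\delta)$, the difference $y=x(\beta)-x(\alpha)$ satisfies

$$f_\beta(S_0)-F_0=Hy+O((\delta+|y|)|y|). \tag{B.3}$$

**Lemma B.1 (Box approximation).** *Let $\mathcal L(\alpha)=\prod_{c,j}L_{c,j}(\alpha)$. Suppose $\epsilon>0$ and $\rho:=\delta+\sqrt\epsilon\le1$. Each point of norm at most $\epsilon$ in either $\mathcal L(\alpha)$ or $x(J^K)-x(\alpha)$ is within $C_K\rho\epsilon$ of the other set.*

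*Proof.* Both sets are products over blocks, so consider one block of size $m$. They agree if $m=1$. Let $m\ge2$ and translate $a_c$ to zero, which does not change the slacks. Write $x=x(\alpha)$ and $J_\rho=J\cap[-\rho,\rho]$. Let $A_j(z)$ be the range of the $j$th power sum on $J_\rho^m$, given lower power sums $z$. By Lemma A.2, its endpoints are $C\rho$-Lipschitz in $z$. Clearly $A_j(x_{<j})\subset x_j+L_j$.

Suppose $x+y$ is attainable and $|y|\le\epsilon$. A vector attaining it has second power sum at most $\delta^2+\epsilon\le\rho^2$, so it lies in $J_\rho^m$. Thus $x_j+y_j\in A_j(x_{<j}+y_{<j})$, and $y_j$ is within $C\rho\epsilon$ of $L_j$.

Conversely, let $y\in\prod_jL_j$ with $|y|\le\epsilon$. Then $x_j+y_j\in A_j(x_{<j})$ for each $j$. For $j\ge2$ this follows from the same bound on the second power sum. For $j=1$, move the coordinates in one direction by a total of $|y_1|\le\sqrt\epsilon$. Now choose successively $\tilde x_j$ as the point of $A_j(\tilde x_{<j})$ nearest to $x_j+y_j$. Then $\tilde x$ is attainable, and

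$$|\tilde x_j-x_j-y_j|\le C\rho\,|\tilde x_{<j}-x_{<j}|.$$

Induction gives $|\tilde x-x|\le C\epsilon$, and hence $|\tilde x-x-y|\le C\rho\epsilon$. □

### B.2 Proof of Theorem 4.1

**Step 1: separate the curvature change.** Uniformly in $\beta\in J^K$,

$$\frac{f_\beta(S_r)-F_0}{r}=G_\beta+\frac{f_\beta(S_0)-F_0}{r}+O(|r|).$$

If the left side is bounded, then $f_\beta(S_0)-F^\circ=O(\delta+|r|)$. Lemma 4.1, applied from $\beta$ to $F^\circ$, puts $G_\beta$ within $O(\delta+|r|)$ of $\mathcal G$.

Conversely, let $f_\gamma(S_0)=F^\circ$, and let $F\in\mathcal F_0$ satisfy $F-F_0=O(|r|)$. Lifting $F$ from $\gamma$ gives $\beta$ with $f_\beta(S_0)=F$ and $G_\beta=G_\gamma+O(\delta+|r|)$. Therefore

$$\mathcal Z_r\approx_{\delta+|r|}\mathcal G+(\mathcal F_0-F_0)/r. \tag{B.4}$$

**Step 2: replace the nominal family by the box.** Let $F\in\mathcal F_0$ with $F-F_0=O(|r|)$. Lift $F$ from $\alpha$ and sort the resulting schedule $\beta$. By (B.2), $x(\beta)-x(\alpha)=O(|r|)$. Lemma B.1 and (B.3) put $F-F_0$ within $O(|r|(\delta+\sqrt{|r|}))$ of $H\mathcal L(\alpha)=\mathcal Y(\alpha)$.

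Conversely, by (B.1), any $Y\in\mathcal Y(\alpha)$ of size $O(|r|)$ equals $Hy$ for some $y\in\mathcal L(\alpha)$ of size $O(|r|)$. Lemma B.1 and (B.3) give an element of $\mathcal F_0-F_0$ approximating $Y$ with the same error. Together with (B.4), this proves $\mathcal Z_r\approx_{\delta+\sqrt{|r|}}V(\alpha,r)$.

**Step 3: pass to risk.** By (1), uniformly for bounded $Z$,

$$r^{-2}\{\mathcal R_r(F_0+rZ)-\mathcal R_r(F_0)\}=\|Z-D\|^2-\|D\|^2+O(|r|). \tag{B.5}$$

Reusing $\alpha$ has excess risk $O(r^2)$, so the minimizing $Z\in\mathcal Z_r$ is bounded. A point of $V(\alpha,r)$ nearest to $D$ is also bounded, because $V(\alpha,r)\supset\mathcal G$. The right side of (B.5) is, up to its error term, Lipschitz on bounded sets. Approximating each minimizer by a point of the other set proves (2). □

The same argument turns any relation $\mathcal Z_r\approx_\theta V$ into a risk error $O(r^2(\theta+|r|))$.

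## C The Schedule Index

### C.1 Certificates

Let $\alpha=\alpha^\circ$ and $\pi(t)=\prod_{i\le d}(1-\lambda_it)$. For any matrix $N$, define $q_N\in\mathcal P_{d-1}$ by

$$\frac{q_N(t)}{\pi(t)}=\big\langle N,(I-F_0)S_0(I-tS_0)^{-1}\big\rangle=\sum_i\frac{\lambda_i(1-f_\alpha(\lambda_i))\langle N,P_i\rangle}{1-\lambda_it}.$$

By partial fractions, $N\mapsto q_N$ is an isomorphism from $\mathcal S$ onto $\mathcal P_{d-1}$. Differentiating gives

$$\langle N,H_{c,j}\rangle=\frac1{j!}\,(q_N/\pi)^{(j-1)}(a_c). \tag{C.1}$$

Call a polynomial $q$ a *certificate* if:

- $q(a_c)=0$ at each interior value;
- $q'(a_c)\le0$ at each repeated interior value;
- $q(\underline a)\le0$ if $\underline a$ is a step, and $q(\overline a)\ge0$ if $\overline a$ is a step.

A nonzero certificate is *strict* if all these inequalities are strict. By (C.1), $\langle N,\cdot\rangle\le0$ on $\mathcal T$ exactly when $q_N$ is a certificate.

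**Lemma C.1.** *The least degree of a nonzero certificate is $\nu$. It is attained by a strict certificate $q_0$ with simple roots.*

*Proof.* Give $q_0$ a simple root at each interior value and one further root, distinct from these, in each even gap. Every gap then contains an odd number of roots. If there are anchors, choose the sign of $q_0$ so that the inequality at the first anchor is strict. Odd parity carries the required sign to each later anchor. If there are none, choose either sign.

Any strict certificate is negative just inside the left end of each gap and positive just inside its right end. It therefore has an odd number of roots in that gap, counted with multiplicity. So it has at least $\nu$ roots in $J$.

Now let $q$ be a certificate of degree less than $\nu$. For $\epsilon>0$, the polynomial $q+\epsilon q_0$ is a strict certificate of degree $\nu$, so all its roots lie in $J$. Its leading coefficient tends to zero with $\epsilon$, hence so do all its coefficients. Thus $q=0$. □

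### C.2 Proof of Theorem 4.2

**The limit.** At $\alpha=\alpha^\circ$ we have $L_{c,1}=m_c(J-a_c)$. A repeated interior value has $L_{c,2}=[0,b_c]$ with $b_c>0$. All other slacks are $\{0\}$. So $\mathcal L(\alpha)$ is contained in $\Xi$ and agrees with it near zero. By (B.1), $\mathcal Y(\alpha)$ agrees with $\mathcal T$ near zero. Theorem 4.1 now gives convergence to the closed set $\mathcal G+s\mathcal T$.

A closed convex cone in $\mathcal S$ equals $\mathcal S$ exactly when its polar in $\mathcal S$ is zero. By Lemma C.1, $\mathcal T=\mathcal S$ exactly when $d\le\nu$.

**The case $d\le\nu$.** For $m_c\ge2$, let

$$\omega_c=\pm\frac{(m_c-1,-1,\dots,-1)}{\sqrt{m_c(m_c-1)}},$$

with either choice of sign. For small $\xi\in\Xi$, define an admissible schedule $\beta(\xi)$ whose block $c$ is

$$(a_c+\xi_{c,1}/m_c)\mathbf 1+\sqrt{\xi_{c,2}}\;\omega_c, \tag{C.2}$$

omitting the last term if $m_c=1$. Then $x(\beta(\xi))=\xi+O(|\xi|^{3/2})$.

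Choose $\xi^{i,\pm}\in\Xi$ with $H\xi^{i,\pm}=\pm P_i$. For $y\in\mathbb R^d$, put $\xi(y)=\sum_i\{(y_i)_+\xi^{i,+}+(-y_i)_+\xi^{i,-}\}$. By (B.3), the continuous map

$$g(y)=\big(f_{\beta(\xi(y))}(\lambda_i)-f_\alpha(\lambda_i)\big)_{i\le d}$$

equals $y+O(|y|^{3/2})$. Fix a small $\eta$ with $|g(y)-y|\le\eta/4$ for $|y|\le\eta$. For $|z|\le\eta/2$, Brouwer's theorem gives a fixed point of $y\mapsto z+y-g(y)$ in this ball. So $g$ covers the ball of radius $\eta/2$, which proves the neighborhood claim.

If $d=p$, replace the $\lambda_i$ by the eigenvalues of $S_r$. For small $r$ this changes $g$ by at most $\eta/4$, and the same argument applies. Thus $\mathcal F_r$ contains a ball of fixed radius about $f_\alpha(S_r)$ in the space of symmetric matrices commuting with $S_r$. By (1), the best such matrix is within $O(|r|)$ of $f_\alpha(S_r)$, so it is attained.

**The case $d>\nu$.** Let $\beta\ne\alpha$ be sorted. We show that the nonzero differences $\beta_k-\alpha_k$ change sign at most $\nu$ times. Without anchors this is clear, since $\nu=K$.

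Otherwise, form a word by writing $+$ for a block at $\underline a$, $-$ for a block at $\overline a$, and $-+$ for each repeated interior block. For each remaining step, write the sign of its difference, choosing either sign for zero. The differences are nondecreasing within a block, so they have no more sign changes than this word.

The word has one change inside each repeated interior block. Across a gap with $n$ steps it passes from $+$ to $-$, so the number of changes is odd and at most $n+1$. In particular, it is at most $n$ when $n$ is odd. Each step outside the extreme anchors adds at most one change. The total is at most $\nu$.

Lemma A.1 now gives $q\in\mathcal P_{d-1}$ with $\sum_k\int_{\alpha_k}^{\beta_k}q/\pi\ne0$. By partial fractions, this sum is a linear combination of the numbers $\log\{(1-f_\alpha(\lambda_i))/(1-f_\beta(\lambda_i))\}$. Hence $f_\beta(S_0)\ne F_0$. □

### C.3 Proof of Corollary 4.1

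The center has $\nu=1<d$, so $\mathcal G=\{G\}$. The slack $L_1(\alpha)$ is a fixed neighborhood of zero, and $L_2(\alpha)=[0,b_1]-\varepsilon_r^2|v|^2$ with $b_1>0$ fixed. For $i\ge3$ and small $\varepsilon_r$, fixing two power sums makes the box constraint inactive, so $L_i(\alpha)=\varepsilon_r^iL_i(v)$. These intervals $L_i(v)$ are compact. They contain zero in their interiors because the Vandermonde matrix of $v$ is invertible.

Therefore $L_i(\alpha)/r$ converges to $\mathbb R$ for $i<j$, to $s\varrho L_j(v)$ for $i=j$, and to $\{0\}$ for $i>j$. By (B.1), bounded images under $H$ have bounded preimages in these boxes, so the images also converge. Theorem 4.1 gives the set limit and the limiting risk.

By (C.1) and Hermite interpolation, $H_1,\dots,H_j$ are linearly independent. Minimizing first over their unconstrained coefficients gives the stated formula. □

## D The Second Term and Local Search

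### D.1 Proof of Theorem 4.3

If $d\le\nu$, Theorem 4.2 and (B.4) give $\mathcal Z_r\approx_{|r|}\mathcal G+\mathcal S$, and the claim follows from Appendix B.2. Assume $d>\nu$. Put $h=|r|$, $Y=H\xi^*$ and $\Xi_*=\{\xi\in\Xi:H\xi=Y\}$. Since $Y$ is a projection onto a cone, $q_N$ is a certificate and $\langle N,Y\rangle=0$.

**Step 1: the coefficient is well defined.** If $q_N=0$, then $\Lambda_s=0$ for every choice, by (C.1). Suppose $q_N\neq0$. For $\xi\in\Xi_*$, the terms $\xi_{c,j}\langle N,H_{c,j}\rangle$ are nonpositive and sum to zero. So $\xi$ uses only those generators of $\mathcal T$ that are orthogonal to $N$.

By (C.1), these generators record zeros of $q_N$ with multiplicity, and $H_{c,2}$ occurs only together with $H_{c,1}$. There are at most $d-1$ of them, and Hermite interpolation makes them linearly independent. Hence $\Xi_*=\{\xi^*\}$.

**Step 2: keep the third moments.** A unit vector $\omega\in\mathbb R^m$ with zero sum satisfies $|\sum_k\omega_k^3|\le\kappa_m$ (Wilkins, 1944). Indeed, a constrained critical point takes two values, with multiplicities $i$ and $m-i$, and gives $|m-2i|/\sqrt{mi(m-i)}$. The vectors $\omega_c$ in (C.2) attain both signs of the bound.

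By Lemma 4.1 and (B.2), each filter in $\mathcal F_0$ within $O(h)$ of $F_0$ has a schedule with $x=O(h)$. In an endpoint block the deviations share a sign, so each is $O(h)$ and $x_{c,j}=O(h^2)$ for $j\ge2$. In an interior block, $|x_{c,j}|\le x_{c,2}^{j/2}=O(h^2)$ for $j\ge4$. Subtracting the block mean, which is $O(h)$, gives

$$|x_{c,3}|\le\kappa_{m_c}x_{c,2}^{3/2}+O(h^2).$$

By (B.3) and (B.4), every bounded $Z\in\mathcal Z_r$ therefore has the form

$$Z=G_\alpha+s(H\xi+\sqrt h\,U)+O(h),\qquad U=\sum_{c:\,m_c\ge3}\theta_c\kappa_{m_c}\xi_{c,2}^{3/2}H_{c,3}, \tag{D.1}$$

with bounded $\xi\in\Xi$ and $|\theta_c|\le1$. Conversely, the schedules $\beta(h\xi)$ from (C.2) realize (D.1) for any fixed $\xi\in\Xi$ and any signs $\theta_c=\pm1$.

**Step 3: match the bounds.** Taking $\xi=\xi^*$ and choosing $\theta_c\langle N,H_{c,3}\rangle\ge0$ gives

$$\|Z-D\|^2=\|N\|^2-\Lambda_s\sqrt h+O(h).$$

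For a general $Z$ in (D.1), put $X=H\xi-Y$, so that $\langle N,X\rangle\le0$. Hoffman's bound gives $\operatorname{dist}(\xi,\Xi_*)\le C\|X\|$. With Step 1, this yields $2\langle N,U\rangle\le\Lambda_s+C\|X\|$. Hence

$$\begin{aligned}\|Z-D\|^2&=\|N-X-\sqrt h\,U\|^2+O(h)\\&\ge\|N\|^2-\Lambda_s\sqrt h+\|X\|^2-C\sqrt h\,\|X\|-Ch\\&\ge\|N\|^2-\Lambda_s\sqrt h-C'h .\end{aligned}$$

Since $\Gamma_s=\|N\|^2-\|D\|^2$, equation (B.5) proves (3). □

**When the term occurs.** Some drift has $\Lambda_s>0$ if and only if a certificate of degree less than $d$ has a zero of order exactly two at an interior value with $m_c\ge3$.

For necessity, a positive summand in (3) has $\xi^*_{c,2}>0$. Then $\langle N,H_{c,2}\rangle=0\ne\langle N,H_{c,3}\rangle$, so $q_N$ is such a certificate. For sufficiency, choose $N\in\mathcal S$ with $q_N$ equal to the certificate, and take $D=G_\alpha+s(H_{c,2}+N)$. The projection is then $H_{c,2}$. If $d\ge\nu+3$, a suitable certificate is $q_0(t)(t-a_c)(t-a_c-\epsilon)$ for small $\epsilon>0$.

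### D.2 Proof of Proposition 4.1

Sort $\beta$, let $F=f_\beta(S_r)$, and let $F'$ be a globally optimal filter in $\mathcal F_r$. By (1), both are within $O(|r|)$ of $F_r^\star$. Put $\theta=\delta+|r|$.

Suppose $p\le\nu(\alpha^\circ)$. Since $F=f_{\alpha^\circ}(S_r)+O(\theta)$, Appendix C.2 shows that $\mathcal F_r$ contains a neighborhood of $F$ in the commuting space. By Lemma 4.1, filters close to $F$ have sorted schedules close to $\beta$. So $F$ locally minimizes a convex risk on a linear space containing $\mathcal F_r$, and is globally optimal.

Suppose $p>\nu(\alpha^\circ)$. Lift $F^\circ$ from $\beta$ at $S_0$. The uniqueness in Theorem 4.2 gives $e(\beta)-e(\alpha^\circ)=O(\theta)$. Hence $x(\beta)=O(\theta)$ and $|\beta-\alpha^\circ|=O(\sqrt\theta)$.

Let $\epsilon=\|F'-F\|_r=O(|r|)$, which we may assume positive. Lifting $F'$ from $\beta$ at $S_r$ gives a sorted $\beta'$ with $y=x(\beta')-x(\beta)=O(\epsilon)$. Lemma B.1, with base point $\beta$, gives $y'\in\mathcal L(\beta)$ with $y'=y+O(\sqrt\theta\,\epsilon)$. For $0<t\le1$ we have $ty'\in\mathcal L(\beta)$. A second application gives $\beta_t\in J^K$ with

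$$x(\beta_t)=x(\beta)+ty+O(t\sqrt\theta\,\epsilon).$$

The filter at $S_r$ is a polynomial in $x$ with bounded coefficients, and $\epsilon=O(\sqrt\theta)$. Therefore

$$f_{\beta_t}(S_r)=F+t(F'-F)+O(t\sqrt\theta\,\epsilon).$$

After sorting, $\beta_t\to\beta$ as $t\to0$. Local minimality thus gives $\langle F_r^\star-F,F'-F\rangle_r\le C|r|\sqrt\theta\,\epsilon$. Finally,

$$\mathcal R_r(F)-\mathcal R_r(F')=2\langle F_r^\star-F,F'-F\rangle_r-\epsilon^2\le C^2r^2\theta.\qquad\square$$

## E The Nonconvex Example

In the second example of Section 5, $\nu=d=2$, so $V_\pm=\mathcal G+\mathcal S$. The set

$$\mathcal B=\{e(\beta):\beta\in J^4,\ f_\beta(S_0)=F_0\}$$

lies in an affine plane. Modulo $\mathcal S$, the matrix $G_\beta$ records $(f_\beta'(\lambda_1),f_\beta'(\lambda_2))$. This affine map is injective on the plane, since a quartic with a zero at $0$ and double zeros at $\lambda_1,\lambda_2$ vanishes. It therefore suffices to show that $\mathcal B$ is not convex.

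The matrices $H_{1,1},H_{2,1}$ form a basis of $\mathcal S$. By the implicit function theorem, we can split the triple step into three distinct steps and restore $F_0$ by shifting the two blocks. At the resulting schedule, $e$ is a local diffeomorphism. So $\mathcal B$ has interior in its plane. If it were convex, its tangent cone at $e(\alpha)$ would be two-dimensional.

In the coordinates $x$, however, every tangent vector $y$ satisfies $Hy=0$. It also satisfies $y_{1,3}=0$, because $|x_{1,3}|\le x_{1,2}^{3/2}$. These three independent equations leave only a line in $\mathbb R^4$. Hence $\mathcal B$ is not convex. □
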